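# Out-of-Domain Unlabeled Data Can Replace Most Labels for Nearly Separable Data with More Than Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels can be traded for unlabeled samples when a linear classifier in $\mathbb R^d$ must be learned in polynomial time and no parametric model is available. We assume that the labeled data have bounded variance and are nearly separable with a fixed margin. The unlabeled data may come from another domain, at a small but dimension-free Wasserstein distance. In this setting, learning from labels alone requires $\Omega(d)$ samples.

We show that if the one-dimensional projections of the unlabeled data have a bounded moment of some order $p>2$, then $d/\lambda$ labels and $e^{O(\lambda)}d$ unlabeled samples suffice, for $\lambda$ up to a constant times $\log d$. Thus $O(d)$ unlabeled samples and $O(d^3)$ operations reduce the labels to any prescribed fraction of $d$. This is false for $p=2$, even with unlimited unlabeled data and computation.

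For sub-exponential tails, $O(\lambda^kd)$ unlabeled samples suffice, and the number of labels can be as small as $O(d^{3/4})$. The exponent $k$ and the hidden constants depend on the margin, the target error and $p$. A statistical query lower bound shows that, in that model, the exponent must grow without bound as the margin shrinks.

## 1 Introduction

The *cluster assumption* says that a good decision boundary passes through a region that contains little data. Unlabeled samples can locate such regions, so they should be able to stand in for labels. To make this quantitative, one has to say how many labels are saved, how many unlabeled samples this takes, and whether the saving can be computed efficiently.

Saberi et al. (2024) posed these questions for unlabeled samples drawn from a shifted domain. They proposed Robust Self-Supervised (RSS) training, which penalizes classifiers whose boundary lies in a crowded region. They also derived trade-offs between the labeled sample size $m$ and the unlabeled sample size $n$. Their method is motivated by the cluster assumption in general, but these trade-offs concern mixtures of two Gaussians.

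Two difficulties appear outside that model. There may be many low-density hyperplanes, and they need not be visible in the covariance matrix. Moreover, when $m\ll d$, the natural estimate computed from the labels is dominated by noise, so it is a poor starting point for self-training. This paper overcomes both difficulties under a moment condition that cannot be relaxed to bounded variance.

Section 2 states the problem, Section 3 describes the algorithm, and Section 4 gives the guarantees and lower bounds. Section 5 concludes. All proofs are in Appendix A.

### 1.1 Prior works

For isotropic two-component Gaussian mixtures, Saberi et al. (2024) improve on the supervised bound when $n\ge\Omega(m^2/d)$ and the shift is $O(d/m)$. Their label bound becomes dimension-free when $n\ge\Omega(d^3)$ and the shift is $O(1/d)$. Their bound for general covariances depends on an eigenvalue gap. Gaussian mixtures are also the setting of Carmon et al. (2019), Tifrea et al. (2023) and Azar & Nadler (2024).

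Beyond Gaussians, Frei et al. (2022) analyze self-training for rotationally symmetric mixtures, starting from a classifier trained on $O(d)$ labels. Pinto et al. (2023) save labels when the classifier lies close to the leading principal components. Ben-David et al. (2009) prove consistency of low-density separators. Balcan & Blum (2010) give general label bounds through covers of the classifiers compatible with the unlabeled data, but constructing such a cover is not efficient in general. We know of no published polynomial-time guarantee with $o(d)$ labels under margin and moment conditions alone.

Our method uses several known ideas.

- A halfspace is determined by the vector $\mathbb E[yX]$ and the feature distribution (Chow, 1961; De et al., 2014). It can be recovered by minimizing a matching loss (Auer et al., 1995; Kakade et al., 2011). Patrini et al. (2014) use the same vector for learning with weak supervision.
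- Estimating a nonlinear functional through unbiased estimates of an approximating polynomial is classical (Hoeffding, 1948; Cai & Low, 2011). Kong & Valiant (2018) use such statistics with fewer than $d$ samples to estimate the best attainable error.
- Subtracting a Jacobian term from a nonlinear update appears in FastICA (Hyvärinen, 1999) and orthogonal approximate message passing (Ma & Ping, 2017).
- Our lower bound adapts the hidden-direction construction of Diakonikolas et al. (2017).

The new step is to compute an affine representation of a gradient descent path that depends on an unknown vector. A low-density boundary at the end of the path then lets us solve for that vector.

### 1.2 Main contributions

The following results hold for a fixed margin and target error, when the margin violations and the domain shift are small enough. The allowed sizes of both are independent of $d$.

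(i) Theorem 4.1 gives the trade-off $m=d/\lambda$, $n=e^{O(\lambda)}d$ for $\lambda\le c\log d$. It applies whenever the unlabeled data have bounded directional moments of some order $p>2$. It needs no independence, symmetry, density or spectral assumption.

(ii) Theorem 4.2 improves this to $n=O(\lambda^kd)$ for $\lambda\le cd^{1/4}$ when the unlabeled data are sub-exponential. Both algorithms use $O(nd^2)$ arithmetic operations.

(iii) Theorem 4.4 shows that the condition $p>2$ is sharp. It also shows that no exponent $k$ serves all margins in the statistical query model.

### 1.3 Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The risk of $w\in\mathbb R^d$ is $R(w,P)=P(y\langle w,X\rangle\le0)$.

**Definition 1.1 (Shift).** Two distributions on $\mathbb R^d$ are *$\alpha$-close* if they have a coupling $(X,X')$ with $\mathbb E|\langle v,X-X'\rangle|\le\alpha$ for every unit vector $v$.

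A Wasserstein distance of at most $\alpha$, of order 1 or 2 with the Euclidean cost, implies $\alpha$-closeness.

## 2 Problem definition

Let $P_0$ be a distribution on $\mathbb R^d\times\{\pm1\}$ and $P_1$ a distribution on $\mathbb R^d$, with expectations $\mathbb E_0$ and $\mathbb E_1$. The learner receives independent samples
$$S_0=\{(X_i,y_i)\}_{i=1}^m\sim P_0^m,\qquad S_1=\{X'_j\}_{j=1}^n\sim P_1^n,$$
and seeks a classifier with small risk under $P_0$. We make three assumptions.

- **Scale.** $\mathbb E_0\langle v,X\rangle^2\le1$ for every unit vector $v$.
- **Cluster assumption.** Some unit vector $w^*$ satisfies $P_0(y\langle w^*,X\rangle<\gamma)\le\eta$.
- **Shift.** $P_1$ and the feature marginal of $P_0$ are $\alpha$-close.

The labels on the exceptional mass $\eta$ are arbitrary. Only the unlabeled distribution needs a further tail condition. We consider two, each required for all unit vectors $v$:
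$$(\mathrm M_p)\quad \mathbb E_1|\langle v,X\rangle|^p\le1\ \text{ for a given }p\in(2,3];\qquad\qquad(\mathrm E)\quad\mathbb E_1e^{2|\langle v,X\rangle|}\le2 .$$
Condition (E) implies $(\mathrm M_3)$, and under (E) we set $p=3$. The constants in these conditions only fix the unit in which $\gamma$ and $\alpha$ are measured.

The margin is measured against the spread in a single direction, while $|X|$ can be of order $\sqrt d$. The usual margin bound, of order $|X|^2/\gamma^2$, therefore gives no saving.

## 3 Proposed method: Linearized Self-Training (LST)

Let $\sigma(t)=\sin(\pi t/2)$ for $|t|\le1$ and $\sigma(t)=\operatorname{sign}(t)$ otherwise. Define
$$\ell(t)=\int_t^\infty(1-\sigma(u))\,du,\qquad L(w)=\mathbb E_0\,\ell(y\langle w,X\rangle),\qquad c=\mathbb E_0[yX],$$
$$g_i(w)=\mathbb E_i[X\sigma(\langle w,X\rangle)]\quad(i=0,1),\qquad H(w)=\mathbb E_1[XX^\top\sigma'(\langle w,X\rangle)].$$
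The function $L$ is convex and $\nabla L(w)=g_0(w)-c$. Unlabeled data estimate $g_1\approx g_0$, so labels are needed only for $c$. However, $d/\lambda$ labels estimate $c$ with an error of norm about $\sqrt\lambda$, while $|c|\le1$.

LST runs gradient descent without knowing $c$. It stores each iterate as $w=a+Mc$, where the vector $a$ and the matrix $M$ are known. Every labeled sample then gives an unbiased estimate $Z_i=a+My_iX_i$ of $w$.

**Definition 3.1 (Unbiased evaluation).** Given $Z_1,\dots,Z_s$ and a polynomial $h(t)=\sum_{j\le s}h_jt^j$, let
$$\widehat h(x)=\sum_{j\le s}h_j\binom sj^{-1}\sum_{J\subseteq[s],\,|J|=j}\ \prod_{i\in J}\langle Z_i,x\rangle .$$

Its expectation is $h(\langle w,x\rangle)$. Let $f$ be a polynomial approximating $\sigma$. The pseudo-labels $\widehat f(x)$ are very noisy. But independent data points are nearly orthogonal, so averaging $x\widehat f(x)$ over $P_1$ removes all the noise except one linear term. The next routine subtracts that term.

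**Definition 3.2 (Linearization).** The routine $\mathrm{Lin}(a,M,b)$ uses two fresh labeled batches of size $s$ and two fresh unlabeled batches of size $n_0$. Each unlabeled point with $|X'_j|^2>Bd$ is replaced by $0$.

1. From the first labeled and unlabeled batches, compute $\bar Z=\frac1s\sum_iZ_i$ and $\widehat g=\frac1{n_0}\sum_jX_j'\,\widehat f(X'_j)$.
2. From the second batches, compute $\widehat H_0=\frac1{n_0}\sum_jX'_jX_j'^\top\,\widehat{(f')}(X'_j)$. Clip its eigenvalues to $[-b,b]$ to obtain $\widehat H$.
3. Return $\widehat H$ and $r=\widehat g-\widehat H\bar Z$.

We will prove that $g_1(w)\approx r+\widehat Hw$, provided that $b$ slightly exceeds $\|H(w)\|$. Hence a gradient step preserves the form $a+Mc$.

The cluster assumption enters at the end of the descent. There the gradient is small, so $c\approx g_1(w)$. Few points lie near the boundary, so $H(w)$ is small and $b$ can be small. It follows that $c\approx r$, which is a known vector.

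### 3.1 Algorithm and parameters

For a target error $\varepsilon$, set
$$\beta=1-\frac2p,\qquad T'=\Big\lceil\frac{12}{\gamma^2\varepsilon}\Big\rceil,\qquad T=\Big\lceil\gamma^{-2}\Big(\frac{30T'^2}{\gamma}\Big)^{3/\beta}\Big\rceil,$$
$$\rho=\frac4\gamma,\qquad\delta=T^{-2},\qquad\kappa=\frac1{\gamma^2T},\qquad B=\frac{16}{\delta^2}.$$
Split $\lceil d/\lambda\rceil$ labeled samples into $2T+2$ equal batches, and the unlabeled samples into $2T+2+T'$ equal batches. Remainders are discarded. The polynomial $f$ is specified in Lemma A.3.

1. Set $a_0=0$ and $M_0=0$. For $t=0,\dots,T-1$, compute $(r_t,\widehat H_t)=\mathrm{Lin}(a_t,M_t,2)$ and set
$$a_{t+1}=(I-\tfrac12\widehat H_t)a_t-\tfrac12r_t,\qquad M_{t+1}=(I-\tfrac12\widehat H_t)M_t+\tfrac12I .$$
2. Compute $(r_T,\widehat H_T)=\mathrm{Lin}(a_T,M_T,6\kappa^{\beta/3})$.
3. Set $v_0=0$. For $t=0,\dots,T'-1$, use a fresh unlabeled batch to compute
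$$v_{t+1}=v_t-\tfrac12\Big(\frac1{n_0}\sum_jX'_j\,\sigma(\langle v_t,X'_j\rangle)-r_T\Big).$$
Output $\widehat w^{\rm LST}=v_{T'}$.

All inner products $\langle Z_i,X'_j\rangle$ can be computed in $O(nd^2)$ operations. The sums in Definition 3.1 are elementary symmetric polynomials and take $O(s^2)$ operations per point, with $s\le d$. Counting an eigendecomposition as $O(d^3)$, the total is $O(nd^2)$ when $n\ge d$. The implied constant depends on $\gamma,\varepsilon,p$.

## 4 Theoretical guarantees and generalization bounds

Both theorems use the three assumptions of Section 2, with $\gamma,\varepsilon\in(0,1/2]$ and
$$\eta,\ \alpha\le(\gamma\varepsilon)^{C_p},\tag{1}$$
where $C_p$ is a sufficiently large constant depending only on $p$.

**Theorem 4.1 (More than two moments).** Assume (1) and $(\mathrm M_p)$. There is $C=C(\gamma,\varepsilon,p)$ with the following property. If $\lambda\ge1$ and
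$$m\ge d/\lambda,\qquad n\ge e^{C\lambda}d,\qquad d\ge e^{C\lambda},$$
then $R(\widehat w^{\rm LST},P_0)\le\varepsilon$ with probability at least $1-\varepsilon$.

**Theorem 4.2 (Sub-exponential tails).** Assume (1) and (E). There are $C$ and $k$, depending only on $\gamma$ and $\varepsilon$, with the following property. If $1\le\lambda\le d^{1/4}/C$ and
$$m\ge d/\lambda,\qquad n\ge C\lambda^kd,$$
then $R(\widehat w^{\rm LST},P_0)\le\varepsilon$ with probability at least $1-\varepsilon$.

Suitable choices of $\lambda$ give the following.

**Corollary 4.3.** Fix $\gamma,\varepsilon,p$, assume (1), and let $d$ be large. Error $\varepsilon$ is attained in polynomial time, with probability at least $1-\varepsilon$, in each of these regimes.

| Tails of $P_1$ | Labeled samples | Unlabeled samples |
|---|---|---|
| $(\mathrm M_p)$ | any fixed fraction of $d$ | $O(d)$ |
| $(\mathrm M_p)$ | $O(d/\log d)$ | $d^{1.01}$ |
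| (E) | $O(d^{3/4})$ | $O(d^{1+k/4})$ |

For example, consider classes $\mathcal N(\pm\mu,\Sigma)$ with $|\mu|^2\ge\|\Sigma\|$. After rescaling, they satisfy the scale assumption and (E), with a constant $\gamma$ and $\eta=\exp(-|\mu|^2/8\|\Sigma\|)$. Theorem 4.2 applies once this $\eta$ satisfies (1), with no eigenvalue gap. The theorems apply in the same way to well-separated classes with heavy tails or many clusters.

For the lower bound, a *statistical query of tolerance $\tau$* (Kearns, 1998) is a function $q:\mathbb R^d\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_1q$. An algorithm must succeed for all valid answers.

**Theorem 4.4 (Lower bounds).** All instances below satisfy the assumptions of Section 2 with $\alpha=\eta=0$.

(i) There are instances with $\gamma=1$ and $\mathbb E_1\langle v,X\rangle^2=1$ for all unit $v$, such that every learner using at most $d/2$ labeled samples has expected error at least $1/4$ on one of them. This holds even if the learner knows $P_1$.

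(ii) For each integer $k\ge1$ there are $\gamma_k>0$ and $A_k$ with the following property. Let $A_k\log d\le m\le d/3000$. Suppose that an algorithm sees $m$ labeled samples and makes at most $e^m$ adaptive statistical queries to $P_1$, with tolerance $\tau=(40m/d)^k$. Then, on some instance with margin $\gamma_k$ satisfying (E), its error is at least $1/4$ with probability at least $1/2$.

Part (i) shows that Theorem 4.1 fails for $p=2$. Part (ii) with no queries shows that labels alone require $\Omega(d)$ samples, even under (E). Answering a query by averaging takes about $\tau^{-2}$ samples, so part (ii) also indicates that a cost of $\lambda^{2k}$ is unavoidable at margin $\gamma_k$. This last conclusion is specific to the statistical query model.

## 5 Conclusion

For nearly separable data, efficient label savings require neither a mixture model nor light tails. Any bounded directional moment of order above two lets a linear number of slightly shifted unlabeled samples replace all but an arbitrarily small fraction of the labels. Bounded variance does not suffice.

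The results have limits. They give a small error under (1), rather than a vanishing excess risk for classes with a fixed overlap. The constants are large, and we make no claim of practical efficiency. We do not prove that the factor $e^{C\lambda}$ or the exponent $3/4$ is optimal. The query lower bound also lacks the factor $d$ that appears in the upper bound on $n$.

## Appendix A: Proofs

In A.1–A.4, the constant $C_0$ and the constants in $O(\cdot)$ depend only on $\gamma,\varepsilon,p$, and may change between occurrences. The constant $C$ of the theorems is chosen last. For large $C$, the batch sizes satisfy $s\ge d/(C_0\lambda)$ and $n_0\ge n/C_0$.

Since $\gamma\varepsilon\le1/4$, we have $T\le(\gamma\varepsilon)^{-A}$ for some $A$ depending only on $p$. We can therefore choose $C_p$ so that (1) implies
$$3\sqrt\eta/\gamma\le1/T,\qquad3\sqrt{\rho\alpha}\le\delta .\tag{2}$$

### A.1 The population problem

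The function $\sigma$ is odd, $0\le\sigma'\le\pi/2$, and $\sigma'$ is 3-Lipschitz. The loss $\ell$ is nonnegative, nonincreasing and zero on $[1,\infty)$. It satisfies $\ell(t)\le1+2|t|$ and $\ell(0)=1-2/\pi>1/3$. Consequently,
$$R(w,P_0)\le3L(w),\qquad0\preceq\nabla^2L\preceq2I,\qquad|\nabla L|\le2,\qquad|\nabla L|^2\le4L.\tag{3}$$
The last inequality follows from $0\le L(w-\frac12\nabla L(w))\le L(w)-\frac14|\nabla L(w)|^2$.

Put $w^\circ=w^*/\gamma$. The cluster assumption, Cauchy–Schwarz and (2) give
$$L(w^\circ)\le\eta+2\sqrt\eta/\gamma\le1/T.$$

**Lemma A.1.** If $|w|\le\rho$, then
$$|g_1(w)-g_0(w)|\le\delta,\qquad\|H(w)\|\le2\big(4L(w)^{1/3}+3\rho\alpha\big)^\beta .$$

*Proof.* Take the coupling of Definition 1.1, with $X'\sim P_1$. Put $z=\langle w,X\rangle$ and $z'=\langle w,X'\rangle$, so that $\mathbb E|z-z'|\le\rho\alpha$. For a unit vector $v$,
$$|\langle v,g_0(w)-g_1(w)\rangle|\le\mathbb E|\langle v,X-X'\rangle|+\big(\mathbb E(\sigma(z)-\sigma(z'))^2\big)^{1/2}\le\alpha+2\sqrt{\rho\alpha}\le\delta .$$

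For $t\in[0,1]$ we have $1-\sigma(t)\ge(1-t)^2$, and hence $\ell(t)\ge(1-t)^3/3$. Also $\sigma'(t)\le\frac{\pi^2}4(1-t)$. Therefore $\sigma'(z)\le4\ell(|z|)^{1/3}\le4\ell(yz)^{1/3}$ for every $z$ and $y$. Jensen's inequality and the coupling give
$$\mathbb E\sigma'(z')\le4L(w)^{1/3}+3\rho\alpha.$$
Finally, Hölder's inequality, $(\mathrm M_p)$ and $\sigma'\le2$ give
$$v^\top H(w)v\le\big(\mathbb E\sigma'(z')^{1/\beta}\big)^\beta\le2\big(\mathbb E\sigma'(z')\big)^\beta .\qquad∎$$

**Lemma A.2 (Inexact descent).** Let $t_0\le N\le T$. Suppose that $x_0=0$ and
$$x_{t+1}=x_t-\tfrac12(\nabla L(x_t)+e_t),\qquad|e_t|\le2/N^2\quad\text{for }t<t_0.$$
Then $|x_{t_0}|\le\rho$. If $t_0=N$, then also $L(x_N)\le4/(\gamma^2N)$.

*Proof.* Let $u_t$ be the iterates with $e_t=0$. Convexity and (3) give the usual descent inequalities
$$L(u_{t+1})\le L(u_t),\qquad L(u_{t+1})-L(w^\circ)\le|u_t-w^\circ|^2-|u_{t+1}-w^\circ|^2 .$$
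Sum the second inequality and use $L\ge0$ and $L(w^\circ)\le1/N$. This gives $|u_t-w^\circ|^2\le2/\gamma^2$ for $t\le N$, and $L(u_N)\le2/(\gamma^2N)$.

The map $w\mapsto w-\frac12\nabla L(w)$ is 1-Lipschitz, so $|x_t-u_t|\le1/N$ for $t\le t_0$. Both claims follow, since $L$ is 2-Lipschitz. ∎

### A.2 Choice of the polynomial

Let $\bar X=X\mathbf 1\{|X|^2\le Bd\}$ with $X\sim P_1$. It satisfies the same tail condition as $X$. Put
$$g_f(w)=\mathbb E[\bar Xf(\langle w,\bar X\rangle)],\qquad H_f(w)=\mathbb E[\bar X\bar X^\top f'(\langle w,\bar X\rangle)].$$

**Lemma A.3.** Under the hypotheses of either theorem, with $C$ large, there is a real polynomial $f$ of degree at most $s$, not depending on $P_0$ or $P_1$, such that
$$|g_f(w)-g_1(w)|\le\delta/2,\qquad\|H_f(w)\|\le\|H(w)\|+\delta\qquad\text{for all }|w|\le\rho.\tag{4}$$
In Theorem 4.2, $f$ depends only on $\gamma$ and $\varepsilon$, and we let $k$ be its degree. In Theorem 4.1,
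$$|f^{(j)}(t)|\le e^{C_0\lambda}C_0^j\qquad\text{for all }j\ge0\text{ and }|t|\le\rho\sqrt{Bd}.\tag{5}$$

*Proof.* We have $P_1(|X|^2>Bd)\le1/B$, so truncation changes $g_1$ by at most $B^{-1/2}=\delta/4$. It can only decrease $\|H\|$, because $\sigma'\ge0$. Write $\Delta(h,h_*)=|h-h_*|+|h'-h_*'|$ and $z=\langle w,\bar X\rangle$. It suffices to ensure that, for all unit vectors $v$,
$$\mathbb E\big[(1+\langle v,\bar X\rangle^2)\,\Delta(f,\sigma)(z)\big]\le\delta/4.\tag{6}$$

*Under (E).* We use Bernstein's weighted approximation theorem (see Lubinsky, 2007). It states that, for each $\rho>0$, every bounded continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_t|h(t)|e^{-|t|/\rho}$.

Choose $f$ with $f(0)=0$ and $|f'(t)-\sigma'(t)|\le\delta'e^{|t|/\rho}$. Integrating gives $\Delta(f,\sigma)(t)\le(1+\rho)\delta'e^{|t|/\rho}$. Since $\mathbb Ee^{2|z|/\rho}\le2$, Cauchy–Schwarz gives (6) for a small constant $\delta'$. The degree is then a constant, and it is at most $s$ for large $C$.

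*Under $(\mathrm M_p)$.* For every event $\mathcal A$, Hölder's inequality gives
$$\mathbb E[(1+\langle v,\bar X\rangle^2)\mathbf 1_{\mathcal A}]\le2\,\mathbb P(\mathcal A)^\beta.\tag{7}$$
For $D>1$, extend $\sigma$ from $[-D,D]$ by reflection to a $C^1$ function of period $4D$. Let $F(t)=\sum_\omega F_\omega e^{i\omega t}$ be a Fejér mean of this function.

Then $\Delta(F,\sigma)\le6$ everywhere. By taking the Fejér mean of high order, we can make $\Delta(F,\sigma)$ arbitrarily small on $[-D,D]$. Also $\mathbb P(|z|>D)\le\rho^2/D^2$. By (7), we can fix $D$ and $F$, depending only on $\gamma,\varepsilon,p$, so that $F$ satisfies (6) with $\delta/8$ on the right.

Now set
$$f(t)=\sum_\omega F_\omega\,(1+i\omega t/s)^s .$$
This polynomial is real because $F$ is real. For $|t|\le\rho\sqrt{Bd}$,
$$1\le|1+i\omega t/s|^s\le e^{\omega^2t^2/2s}\le e^{C_0\lambda}.$$
Each differentiation lowers the exponent by one and contributes a factor of modulus at most $|\omega|$. This proves (5).

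For $|t|\le d^{1/4}$, the expansion $\log(1+iu)=iu+O(u^2)$ gives $\Delta(f,F)(t)=O(\sqrt d/s)=O(\lambda/\sqrt d)$. On the event $|z|>d^{1/4}$, which has probability at most $\rho^2/\sqrt d$, use (5) and (7). Altogether,
$$\mathbb E\big[(1+\langle v,\bar X\rangle^2)\,\Delta(f,F)(z)\big]\le C_0\lambda d^{-1/2}+e^{C_0\lambda}d^{-\beta/2}.$$
This is at most $\delta/8$ when $d\ge e^{C\lambda}$ and $C$ is large, which proves (6). ∎

### A.3 Accuracy of the linearization

**Lemma A.4.** Fix $a,M,b$ such that $w=a+Mc$ satisfies $|w|\le\rho$, $\|M\|\le2^T$ and $\|H(w)\|+\delta\le b$. Under the hypotheses of either theorem, with $C$ large, the output of $\mathrm{Lin}(a,M,b)$ satisfies
$$\mathbb P\big(|r+\widehat Hw-g_1(w)|>\delta\big)\le\frac{\varepsilon}{T+T'+1}.$$

*Proof.* Let $\xi=\bar Z-w$. It is centered, and the scale assumption bounds its covariance $\Gamma$:
$$\|\Gamma\|\le4^T/s\le C_0\lambda/d.$$

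**Step 1: expansion of the noise.** For a polynomial $h$ of degree at most $s$,
$$\widehat h(x)=\sum_{j=0}^s\frac{h^{(j)}(\langle w,x\rangle)}{j!}\,U_j(x),\qquad U_j(x)=\binom sj^{-1}\sum_{|J|=j}\prod_{i\in J}\langle Z_i-w,x\rangle .\tag{8}$$
Indeed, both sides are symmetric and affine in each of the $s$ numbers $\langle Z_i,x\rangle$. Such a function is determined by its values when these numbers coincide, and in that case (8) is Taylor's formula.

Note that $U_0=1$ and $U_1(x)=\langle\xi,x\rangle$. By independence,
$$\mathbb E\,U_j(x)U_l(x')=\mathbf 1\{j=l\}\binom sj^{-1}(s\,x^\top\Gamma x')^j .$$
Let $\widehat h_{\ge l}$ be the part of (8) with $j\ge l$. Using $\binom sj\ge(s/j)^j$ and $j^j\le e^jj!$, we obtain
$$|\mathbb E\,\widehat h_{\ge l}(x)\widehat h_{\ge l}(x')|\le K^h_l(x,x'):=\sum_{j\ge l}\frac{e^j}{j!}\,\big|h^{(j)}(\langle w,x\rangle)\,h^{(j)}(\langle w,x'\rangle)\big|\,|x^\top\Gamma x'|^j.\tag{9}$$

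**Step 2: three error terms.** Let $Y,Y'$ be independent copies of $\bar X$, independent of all samples. Write $\mathbb E_Y$ for the expectation over $Y$ alone. By (8),
$$\mathbb E_Y[Y\widehat f(Y)]=g_f(w)+H_f(w)\xi+\mathbb E_Y[Y\widehat f_{\ge2}(Y)].$$
Since $r+\widehat Hw=\widehat g-\widehat H\xi$, it follows that
$$r+\widehat Hw-g_f(w)=\underbrace{\widehat g-\mathbb E_Y[Y\widehat f(Y)]}_{E_1}+\underbrace{\mathbb E_Y[Y\widehat f_{\ge2}(Y)]}_{E_2}+\underbrace{(H_f(w)-\widehat H)\xi}_{E_3}.$$

Given the labeled batch, $E_1$ is an average of $n_0$ independent centered vectors. Also $|E_2|^2=\mathbb E_{Y,Y'}[\langle Y,Y'\rangle\widehat f_{\ge2}(Y)\widehat f_{\ge2}(Y')]$. So (9) gives
$$\mathbb E|E_1|^2\le\frac{Bd}{n_0}\,\mathbb EK_0^f(Y,Y),\qquad\mathbb E|E_2|^2\le\mathbb E\big[|\langle Y,Y'\rangle|\,K_2^f(Y,Y')\big].\tag{10}$$

Clipping eigenvalues is the Frobenius projection onto the convex set of symmetric matrices of norm at most $b$. By (4), this set contains $H_f(w)$. Hence $\|\widehat H-H_f(w)\|_F\le\|\widehat H_0-H_f(w)\|_F$.

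The matrix $\widehat H$ is independent of $\xi$, because it comes from different batches. Split $\widehat H_0-H_f(w)$ into its sampling error and its conditional mean given the second labeled batch. That conditional mean is $\mathbb E_Y[YY^\top\widehat{(f')}_{\ge1}(Y)]$. Applying (9) to $f'$ gives
$$\mathbb E|E_3|^2\le\|\Gamma\|\left(\frac{B^2d^2}{n_0}\,\mathbb EK_0^{f'}(Y,Y)+\mathbb E\big[\langle Y,Y'\rangle^2K_1^{f'}(Y,Y')\big]\right).\tag{11}$$

Let $V=\mathbb E|E_1+E_2+E_3|^2$. In both remaining steps we use the bound $|x^\top\Gamma x'|\le C_0\lambda$ for $|x|^2,|x'|^2\le Bd$.

**Step 3: the bound under (E).** Here $f$ is a fixed polynomial of degree $k$. For each fixed $q$, conditioning on $Y'$ gives
$$\|\langle Y,Y'\rangle\|_{L^q}=O(\sqrt d),\qquad\|Y^\top\Gamma Y'\|_{L^q}=O(\lambda/\sqrt d).$$
Also $\|f^{(j)}(\langle w,Y\rangle)\|_{L^q}=O(1)$ for every $j$. Thus $\mathbb EK_0^f(Y,Y)=O(\lambda^k)$ and $\mathbb EK_0^{f'}(Y,Y)=O(\lambda^{k-1})$.

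Apply Hölder's inequality to each term of (9). Since $\lambda\le\sqrt d$, the terms with the smallest $j$ dominate:
$$\mathbb E\big[|\langle Y,Y'\rangle|K_2^f\big]=O(\lambda^2/\sqrt d),\qquad\mathbb E\big[\langle Y,Y'\rangle^2K_1^{f'}\big]=O(\lambda\sqrt d).$$
By (10) and (11),
$$V\le C_0\left(\frac{\lambda^kd}{n}+\frac{\lambda^2}{\sqrt d}\right).\tag{12}$$

**Step 4: the bound under $(\mathrm M_p)$.** For $h\in\{f,f'\}$ and $l\le2$, inserting (5) into (9) and summing the series gives
$$K_l^h(x,x')\le e^{C_0\lambda}|x^\top\Gamma x'|^l\qquad\text{whenever }|x|^2,|x'|^2\le Bd.$$
For any matrix $A$ with $\|A\|\le1$, we have $|Y^\top AY'|\le Bd$. Conditioning on $Y'$ therefore gives
$$\mathbb E|Y^\top AY'|^3\le(Bd)^{3-p}\,\mathbb E|Y^\top AY'|^p\le(Bd)^{3-p/2}.$$
By Hölder's inequality, for $l=1,2$,
$$\mathbb E\big[|\langle Y,Y'\rangle|^{3-l}\,|Y^\top\Gamma Y'|^l\big]\le\|\Gamma\|^l(Bd)^{3-p/2}.$$
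By (10) and (11),
$$V\le e^{C_0\lambda}\left(\frac dn+d^{\,1-p/2}\right).\tag{13}$$

Under the respective hypotheses, (12) and (13) are at most $\varepsilon\delta^2/(4(T+T'+1))$ once $C$ is large. Chebyshev's inequality at level $\delta/2$, together with (4), completes the proof. ∎

### A.4 Proof of Theorems 4.1 and 4.2

Put $w_t=a_t+M_tc$. The first step of the algorithm gives
$$w_0=0,\qquad w_{t+1}=w_t-\tfrac12\big(r_t+\widehat H_tw_t-c\big).$$
It also gives $\|M_{t+1}\|\le2\|M_t\|+\frac12$, so $\|M_t\|\le2^t$. Say that call $t$ *succeeds* if $|r_t+\widehat H_tw_t-g_1(w_t)|\le\delta$. Each call uses fresh samples, so Lemma A.4 may be applied conditionally on the past.

**The descent.** Suppose that $|w_t|\le\rho$ for some $t<T$. Then $\|H(w_t)\|+\delta\le\pi/2+\delta\le2$, so Lemma A.4 applies to call $t$. If this call succeeds, Lemma A.1 shows that the gradient error at step $t$ is at most $2\delta=2/T^2$. By induction and Lemma A.2, if the first $T$ calls succeed, then
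$$|w_T|\le\rho,\qquad L(w_T)\le4\kappa.$$

**Recovery of $c$.** We have $\rho\alpha\le\delta\le\kappa\le1$ and $\beta\le1/3$. Lemma A.1 therefore gives
$$\|H(w_T)\|\le2(10\kappa^{1/3})^\beta\le5\kappa^{\beta/3}.$$
Thus Lemma A.4 applies to call $T$ with $b=6\kappa^{\beta/3}$. If that call succeeds, then
$$\begin{aligned}|r_T-c|&\le|r_T+\widehat H_Tw_T-g_1(w_T)|+|\widehat H_Tw_T|+|g_1(w_T)-g_0(w_T)|+|\nabla L(w_T)|\\&\le\delta+6\rho\kappa^{\beta/3}+\delta+4\sqrt\kappa\\&\le30\kappa^{\beta/3}/\gamma\le T'^{-2}.\end{aligned}$$
The second line uses (3), and the last inequality uses the definition of $T$.

**The final classifier.** In the third step of the algorithm, each empirical average estimates $g_1(v_t)$ with mean squared error at most $d/n_0$. For large $C$, its error exceeds $\delta$ with probability at most $\varepsilon/(T+T'+1)$.

Outside these events, and as long as $|v_t|\le\rho$, the gradient error is at most $2\delta+T'^{-2}\le2/T'^2$. Induction and Lemma A.2 with $N=T'$ give
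$$L(v_{T'})\le\frac4{\gamma^2T'}\le\frac\varepsilon3.$$
By (3), $R(\widehat w^{\rm LST},P_0)\le\varepsilon$. There are $T+T'+1$ possible first failures, so the total failure probability is at most $\varepsilon$. ∎

### A.5 Proof of Theorem 4.4

**(i)** Let $X$ be uniform on $\{\pm\sqrt d\,e_i:i\le d\}$. Let $w^*$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $y=\langle w^*,X\rangle$. The covariance is $I$, the margin is 1, and the feature distribution does not depend on $w^*$. After at most $d/2$ labels, at least half the signs of $w^*$ remain independent and uniform. The expected error, averaged over $w^*$, is therefore at least $1/4$.

**(ii)** Let $\varphi$ be the standard Gaussian density. Inner products of functions are taken in Gaussian $L^2$.

*The instances.* Consider
$$\psi(t)=1-\mathbf 1\{|t|<\gamma'\}+Q(t)\mathbf 1\{1\le|t|\le2\},$$
where $Q$ is a polynomial of degree less than $4k$. Choose $Q$ so that $\int t^j(\psi-1)\varphi=0$ for all $0\le j<4k$.

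This linear system has an invertible Gram matrix depending only on $k$, and a right-hand side of size $O(\gamma')$. Its unique solution is even by symmetry. For small $\gamma'=\gamma'(k)$, we have $|Q|\le1/2$ on $[1,2]$. Thus $\psi$ is even, $0\le\psi\le3/2$, and $\psi\varphi$ is a probability density.

For a unit vector $w$, let $X$ have density $\psi_w(x)=\psi(\langle w,x\rangle)$ relative to $\mathcal N(0,I)$. Let $y=\operatorname{sign}\langle w,X\rangle$, and let $P_1$ be the law of $X$. After dividing $X$ by 10, the scale assumption and (E) hold, and the margin is $\gamma_k=\gamma'/10$. This rescaling does not affect the rest of the argument, so we omit it.

Put $\zeta^2=20m/d$, so that $\zeta\le1/12$. Two independent uniform unit vectors satisfy $|\langle w,w'\rangle|>\zeta$ with probability at most $2e^{-\zeta^2d/2}=2e^{-10m}$. Hence there is a set $\mathcal W$ of $\lceil e^{4m}\rceil$ unit vectors whose pairwise inner products are at most $\zeta$ in absolute value.

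*Each query detects few directions.* The Hermite expansion of $\psi-1$ starts at degree $4k$, and its norm is at most 1. So distinct $w,w'\in\mathcal W$ satisfy
$$|\langle\psi_w-1,\psi_{w'}-1\rangle|\le\zeta^{4k}\le\tau^2/2.$$
Say that a query $q$ *detects* $w$ if $|\langle q,\psi_w-1\rangle|>\tau$. Suppose that $N$ directions are detected with the same sign. Applying Cauchy–Schwarz to the sum of their functions $\psi_w-1$ gives $N^2\tau^2\le N+N^2\tau^2/2$. Counting both signs, a query detects at most $4/\tau^2\le4d^{2k}\le e^m$ directions, provided that $A_k$ is large.

*Each classifier fits few directions.* Put $G_w(x)=\psi_w(x)\operatorname{sign}\langle w,x\rangle$. These functions have mean zero and squared norm at most $3/2$. By the Hermite expansion, their pairwise inner products are at most $3\zeta/2\le1/8$ in absolute value.

A classifier $h$ with error below $1/4$ on instance $w$ satisfies $\langle h,G_w\rangle>1/2$. If this holds for $N$ directions, then $N^2/4\le3N/2+N^2/8$. Hence $N\le12$.

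*The labels do not identify the direction.* Fix the labeled sample and the algorithm's random bits. Define the *reference run* by answering every query with its expectation under $\mathcal N(0,I)$. Call $w$ *exposed* if some query of this run detects it, or if the output of this run has error below $1/4$ on instance $w$. At most $e^{2m}+12$ directions are exposed.

On instance $w$, let the oracle return the Gaussian expectation whenever that is a valid answer, and the true expectation otherwise. If $w$ is not exposed, the actual run equals the reference run and has error at least $1/4$.

A labeled sample from instance $w$ has density at most 3 relative to a standard Gaussian point with an independent uniform label. The latter distribution does not depend on $w$. Averaged over $w\in\mathcal W$, the probability that the true direction is exposed is therefore at most
$$\frac{3^m(e^{2m}+12)}{e^{4m}}\le\frac12 .$$
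Some $w\in\mathcal W$ attains this bound, which proves the claim. ∎
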